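\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{parskip}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Optimal balance for compact monotone consistent hashing under targeted
  failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

Multi-probe consistent hashing has peak-to-average load ratio $\frac{K}{K-1}$
with $K$ probes per key. We prove that this is asymptotically optimal among all
monotone, order-independent schemes with near-linear memory, if balance must
survive the failure of a few nodes chosen with knowledge of the hash function.
The bound holds in the cell-probe model for each fixed $K \geq 2$, with $n$
nodes, cells of $n^{o(1)}$ bits, and a name space much larger than $n$. A table
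of MinHash values attains the same ratio on every node set up to a preset size.

In the same model, a non-monotone scheme with exact balance and $t$ probes on
average must move $1 + \frac{1}{2t} - o(1)$ times the minimum number of keys
when a node joins. This is tight to first order in $\frac1t$.

\section{Introduction}

A consistent hash \cite{Karger1997} assigns keys to a changing set of nodes. We
consider only \emph{order-independent} schemes, in which the assignment depends
on the set of live nodes and a shared seed, so clients which see the same nodes
agree. A scheme is \emph{monotone} if a join moves keys only to the joining
node. The \emph{load} of a node is its share of the key space. With $n$ nodes,
the \emph{peak-to-average ratio} is $n$ times the largest load.

Appleton and O'Reilly \cite{Appleton2015} asked for linear memory, constant time
operations and a ratio close to $1$. Their \emph{multi-probe} scheme hashes a
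key to $K$ points of a ring and takes the nearest succeeding node. Its ratio
tends to $\frac{K}{K-1}$, so a ratio of $1+\varepsilon$ costs
$1 + \frac{1}{\varepsilon}$ probes. We ask whether any data structure can do
better with $K$ probes.

The ring of Karger et al.\ \cite{Karger1997} does better on a node set chosen
independently of the seed. With polylogarithmically many virtual nodes per node,
one probe gives ratio $1+o(1)$. However a node then inherits heavily from its
few predecessors on the ring, and their failure overloads it. Highest random
weight hashing \cite{Thaler1998} has no such small set of predecessors, but each
lookup examines every node. Guan \cite{Guan2025} combines the two, and measures
how unevenly the keys of failed nodes are shared out.

Other schemes change the problem. Jump consistent hash \cite{Lamping2014} needs
consecutively numbered nodes, AnchorHash \cite{Mendelson2018} depends on the
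order of updates, and Maglev \cite{Eisenbud2016} is not monotone. Hashing with
bounded loads \cite{Mirrokni2016} places a key according to the other keys
present.

Aspnes, Safra and Yin \cite{Aspnes2008} proved lower bounds on the peak load of
monotone schemes when there are few keys per node, or when the scheme comes from
a metric. Sackman \cite{Sackman2015} discussed how many virtual nodes a ring
needs to stay exactly balanced under removals. These are the closest earlier
lower bounds that we know. However neither restricts the lookup time of a
general data structure.

Call a scheme \emph{compact} if it stores $n$ nodes in $n^{1+o(1)}$ cells of
$n^{o(1)}$ bits. A \emph{probe} reads one cell. Suppose that there are $U$
possible node names, where $U/n \to \infty$ and $\ln U = n^{o(1)}$. Fix
$K \geq 2$, $t > 1$ and $0 < \gamma \leq \frac13$. We prove the following.
\begin{enumerate}
  \item Suppose that a compact monotone scheme makes $K$ probes, and with
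    probability $1-o(1)$ has ratio at most $\rho$ after every choice of up to
    $n^\gamma$ failures. Then $\rho \geq \frac{K}{K-1} - o(1)$. With $t$ probes
    on average, $\rho \geq 1 + \frac{1}{2t} - o(1)$
    (Theorem~\ref{theorem:main}).
  \item The multi-probe ring attains $\frac{K}{K-1} + o(1)$ under these failures
    (Theorem~\ref{theorem:ring}). A table of near-linear size in $N$ attains it
    on all sets of at most $N$ nodes at once (Theorem~\ref{theorem:table}).
  \item Even without an adversary, in a compact monotone $K$-probe scheme with
    ratio at most $3$, a failed node can be expected to leave a
    $\frac1K - o(1)$ share of its keys to just $n^{o(1)}$ nodes
    (Theorem~\ref{theorem:failover}).
  \item A compact scheme with exactly equal loads and $t$ probes on average has
    a join which moves, in expectation, $1 + \frac{1}{2t} - o(1)$ times the
    minimum share of keys (Theorem~\ref{theorem:exact}).
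\end{enumerate}
Both bounds of $1+\frac{1}{2t}$ are nearly met, by schemes which achieve
$1 + \frac{1}{2(t-1)} + o(1)$ (Theorem~\ref{theorem:average}).

The idea is that a monotone lookup certifies the absence of every node which the
key prefers to its owner. We show that almost all of these nodes can be charged
to individual probed cells, each answerable for few nodes. The nodes at the top
of a key's preferences therefore fall into $K$ groups of close competitors, as
they do around the $K$ probes on a ring. Failing the competitors of a node hands
it their keys.

\section{Analysis}

\subsection{Model}

Node names lie in $[U]$, and keys lie in a probability space $(X,\mu)$. For each
value of its seed, a scheme of \emph{capacity} $N$ gives every nonempty
$S \subseteq [U]$ with $|S| \leq N$ an assignment $f_S : X \to S$ and a memory
state. We say that $f_S(x)$ \emph{owns} $x$. If the memory state depends on the
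history of updates, fix one history for each $S$.

We work in the cell-probe model \cite{Yao1981}. A lookup is given $x$ and the
seed, reads $k = k(S,x) \geq 1$ cells adaptively, and returns $f_S(x)$.
Computation and access to the seed are free.

A scheme is monotone if $f_S(x) = f_T(x)$ whenever $f_T(x) \in S \subseteq T$.
In that case let $u \prec_x v$ when $f_{\{u,v\}}(x) = u$. Then $f_S(x)$ precedes
the rest of $S$. Applying this to triples shows that $\prec_x$ is a total order,
as in \cite{Karger1997}. We use these orders to define $f_S$ for nonempty sets
of any size.

For a given seed, $S$ is \emph{$(\rho,r)$-robust} if every set obtained by
removing at most $r$ of its nodes has peak-to-average ratio at most $\rho$.

\textbf{Standing assumptions for the lower bounds.} In
Sections~\ref{section:sampling} to~\ref{section:exact} we fix integers $n$,
$K \geq 2$ and $\sigma \geq \max(2,\log_2 n)$, and a real
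$0 < \delta \leq \frac{1}{10}$, such that
\begin{equation} \label{equation:standing}
r := (\sigma/\delta)^{70K} \leq \sqrt{n}, \qquad U \geq n/\delta^4 .
\end{equation}
A set is \emph{typical} if its size lies between $(1-\delta)n$ and
$(1+\delta)n$. The scheme has capacity at least $(1+\delta)n$, and stores each
typical set in $\sigma n$ cells of $\sigma$ bits. We assume nothing about its
cost on other sets. Constants hidden by $O(\cdot)$ are absolute.

\subsection{Sampling cells} \label{section:sampling}

We use cell sampling \cite{Siegel2004,Panigrahy2010,Larsen2012}, together with
the device of publishing a few cells \cite{Patrascu2006}. Set
\[
q = \frac{\delta^{10}}{\sigma^2}, \quad
\theta = \frac{K\sigma}{\delta^{10} n}, \quad
\omega = \frac{\delta^4 q^K}{K}, \quad
\Lambda = \delta^{-6}, \quad
b = (\sigma/\delta)^{50K} .
\]
Fix a seed and a set $S$. A key is \emph{fast} if $S$ is typical and
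$k(S,x) \leq K$. A cell is \emph{hot} if the fast keys which read it have
measure at least $\theta$. There are at most $K/\theta = \delta^{10} n/\sigma$
hot cells. For a fast key $x$, let $P(x)$ be the set of cells which it reads and
which are not hot.

Let $Q$ contain each address independently with probability $q$, independently
of everything else. The \emph{record} of a typical set consists of the contents
of the cells in $Q$, and the addresses and contents of the hot cells. Since
$\sigma n 2^\sigma + 1 \leq 2^{3\sigma}$, for a given $Q$ there are at most
$2^\ell$ possible records, where
\begin{equation} \label{equation:record}
\ell = \sigma|Q| + 3\delta^{10} n, \qquad \E\,\ell = 4\delta^{10} n .
\end{equation}
Let $W(x) = q^{-|P(x)|}$ if $x$ is fast and $P(x) \subseteq Q$, and let
$W(x) = 0$ otherwise. Then $\E_Q W(x) = 1$ for every fast key. By simulating
lookups, we can recover from $Q$ and the record both the function $W$ and the
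value of $f_S(x)$ wherever $W(x) > 0$. Write $W(Y) = \int_Y W \dd\mu$.

Now suppose that each $u \in [U]$ is given a set $C_u$ of fast keys, not
depending on $Q$. A cell $c$ \emph{serves} $u$ if
$\mu\{x \in C_u : c \in P(x)\} \geq \omega/n$. Two distinct nodes are
\emph{partners} if some cell serves both. Let $O_u$ be the set of keys
$x \in C_u$ for which no cell of $P(x)$ serves $u$.

\begin{lemma} \label{lemma:sampling}
Suppose that $\mu(C_u) \leq \Lambda/n$ for all $u$, and that each key lies in at
most $\Lambda U/n$ of the sets $C_u$. Then:
\begin{enumerate}
  \item Each node has at most $bU/n$ partners.
  \item For every $Y \subseteq O_u$, the random variable $W(Y)$ has mean
    $\mu(Y)$ and variance at most $\delta^4 \mu(Y)/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum of $\mu\{x \in C_u : c \in P(x)\}$ over cells $c$ is at most
$K\Lambda/n$, so at most $K\Lambda/\omega$ cells serve $u$. A serving cell is
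not hot, so for that cell the sum over nodes is at most $\theta\Lambda U/n$. It
therefore serves at most $\theta\Lambda U/\omega$ nodes. The number of partners
is at most
\[
\frac{K\Lambda^2\theta U}{\omega^2}
= K^4 \sigma \delta^{-30} q^{-2K}\, \frac{U}{n} \leq \frac{bU}{n} .
\]

If $P(x)$ and $P(y)$ are disjoint, then $W(x)$ and $W(y)$ are independent.
Otherwise $\E\, W(x)W(y) = q^{-|P(x) \cap P(y)|} \leq q^{-K}$. For $x \in O_u$,
the keys $y \in C_u$ for which $P(y)$ meets $P(x)$ have measure at most
$K\omega/n$. So the variance is at most
$\mu(Y)\, q^{-K} K\omega/n = \delta^4\mu(Y)/n$.
\end{proof}

\subsection{Grouping nodes by cell}

Fix a seed of a monotone scheme. Let $S$ contain each name independently with
probability $p = n/U \leq \delta^4$, and let $x$ be an independent random key.
By Chebyshev's inequality, $S$ is typical except with probability at most
$1/(\delta^2 n) \leq \delta^7/2$. Put $L = 2\ln\frac1\delta$,
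$\lambda = -\ln(1-p)$ and $R = \lfloor L/\lambda \rfloor$. Then
\[
1 \leq pR \leq L \leq 1/\delta, \qquad (1-p)^R \geq \delta^2, \qquad
(1+p)^R \leq \delta^{-2} .
\]
Let $A_x$ be the first $R$ names in the order $\prec_x$, and let $A(S,x)$ be
those members of $A_x$ which precede all of $S$. Let
$X_u = \{x : u \in A_x\}$. Call $u$ \emph{ordinary} if
$\mu(X_u) \leq \Lambda/n$.

Define a graph $G$ on the ordinary nodes, joining $u \neq v$ when
$\mu(X_u \cap X_v) \geq \delta^3/(bn)$. This graph does not depend on $S$. Let
$B(u)$ be the set of neighbours of $u$. Since
$\sum_v \mu(X_u \cap X_v) \leq R\Lambda/n$, we have
$p|B(u)| \leq \delta^{-10} b$. Markov's inequality gives
\begin{equation} \label{equation:degree}
\Pr\bigl(|S \cap B(u)| > r \bigm| u \in S\bigr) \leq \delta^{-10} b/r
\leq \delta^7 .
\end{equation}
A \emph{clique} is a nonempty set of ordinary nodes which are pairwise adjacent.
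The next lemma says that $A(S,x)$ is nearly a union of $k(S,x)$ cliques.

\begin{lemma} \label{lemma:cliques}
Suppose that with probability at least $1-\delta^7$ the set $S$ is typical and
has peak-to-average ratio at most $3$. Then $A(S,x)$ can be partitioned into
$k(S,x)$ possibly empty classes when $x$ is fast, and into singleton classes
otherwise, so that
\[
\E \sum_T p^{|T|} = O(\delta),
\]
where $T$ ranges over the nonempty subsets of classes which are not cliques.
\end{lemma}

\begin{proof}
We first bound the expected number $\nu$ of nodes in $A_x$ which are not
ordinary. Each node of $A_x$ owns $x$ with probability at least $p\delta^2$. So
the owner of $x$ fails to be ordinary with probability at least $p\delta^2\nu$.
On the other hand $\sum_u \mu(X_u) = R$, so at most $nR/\Lambda$ names are not
ordinary. Except with probability $\delta^7$, all loads are at most $4/n$. Hence
$p\delta^2\nu \leq \delta^7 + \frac4n \cdot \frac{pnR}{\Lambda} \leq 5\delta^5$,
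or
\begin{equation} \label{equation:ordinary}
p\nu \leq 5\delta^3 .
\end{equation}

Next, for ordinary $u$ let $C_u$ be the set of fast keys with $u \in A(S,x)$.
For other $u$ let $C_u$ be empty. Each key lies in at most $R \leq \Lambda U/n$
of these sets, so Lemma~\ref{lemma:sampling} applies. Let
\[
Z = \bigcup_{x \,:\, W(x) > 0} A(S,x) .
\]
This set is disjoint from $S$, and is empty if $S$ is not typical. The set
$A(S,x)$ is determined by $x$ and $f_S(x)$. So for typical $S$, the set $Z$ is
determined by $Q$ and the record.

A fixed set $Z'$ is disjoint from $S$ with probability at most $e^{-p|Z'|}$.
Summing over the possible records gives
$\E[e^{p|Z|} \mid Q] \leq 1 + 2^\ell$. By Jensen's inequality and
\eqref{equation:record}, $p\,\E|Z| \leq 1 + \E\,\ell = O(\delta^{10} n)$.

If $u \notin Z$ then $W(O_u) = 0$. By Lemma~\ref{lemma:sampling} and Chebyshev's
inequality, $\mu(O_u) \Pr_Q(u \notin Z) \leq \delta^4/n$. So
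$\mu(O_u) \leq \frac{\delta^4}{n} + \frac{\Lambda}{n}\Pr_Q(u \in Z)$, and
\begin{equation} \label{equation:unserved}
p \sum_u \E\,\mu(O_u) \leq \delta^4 + \frac{\Lambda}{n}\, p\,\E|Z|
= O(\delta^4) .
\end{equation}

For a fast key $x$, make one class for each cell read. Put each $u \in A(S,x)$
in the class of a cell of $P(x)$ which serves it, or in any class if there is no
such cell. A nonempty subset of a class which is not a clique must contain one
of the following:
\begin{enumerate}
  \item a node which is not ordinary;
  \item a node $u$ with $x \in O_u$;
  \item two partners which are not adjacent.
\end{enumerate}
For each $S$ there are at most $bU^2/n$ pairs of partners. A non-adjacent pair
lies in $A_x$ with probability less than $\delta^3/(bn)$. So $A_x$ contains at
most $\delta^3/p^2$ pairs of the third kind in expectation.

The sum of $p^{|T|}$ over the sets $T \subseteq A_x$ which contain $i$ given
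nodes is at most $p^i(1+p)^R \leq p^i\delta^{-2}$. With
\eqref{equation:ordinary} and \eqref{equation:unserved}, the three kinds
contribute at most
$\delta^{-2}\bigl(5\delta^3 + O(\delta^4) + \delta^3\bigr) = O(\delta)$.
\end{proof}

\subsection{Failing the neighbours of a node}

We now prove the main result.

\begin{theorem} \label{theorem:main}
Under the standing assumptions, consider a monotone scheme in which each typical
set is $(\rho,r)$-robust with probability at least $1-\delta^9$ over the seed.
\begin{enumerate}
  \item[(a)] Suppose that on each typical set a lookup reads at most $K$ cells,
    except with probability $\delta^9$ over the seed and key. Then
    $\rho \geq \frac{K}{K-1} - O(\delta)$.
  \item[(b)] Suppose instead that on each typical set a lookup reads at most $t$
    cells in expectation over the seed and key, where $t \leq \delta^2 K$. Then
    $\rho \geq 1 + \frac{1}{2t} - O(\delta)$.
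\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\rho \leq 3$. Call $S$ \emph{good} if it is typical and
$(\rho,r)$-robust. We apply Markov's inequality to the seed. For all but a
$2\delta^2$ fraction of seeds, $S$ is good with probability at least
$1-\delta^7$. In case (a), for all but a $\delta^2$ fraction of seeds, $x$ is
fast with probability at least $1 - 2\delta^7$. In case (b), at least a
$\frac{\delta}{1+\delta} > 2\delta^2$ fraction of seeds have
$\E[k\,; S \text{ typical}] \leq (1+\delta)t$. Fix a seed with the first
property and the one for the case at hand. Lemma~\ref{lemma:cliques} applies to
it.

Let $\pi_j$ be the probability that $S$ has at least $j$ members in $A_x$ and
that the first $j$ of them form a clique. We bound $\sum_{j \geq 1} \pi_j$ from
both sides.

\emph{Upper estimate.} Suppose that this event occurs, and let $u$ be the $j$th
member. Then $x \in X_u$, and $u$ owns $x$ in $S \setminus B(u)$. Different $j$
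give different $u$, so
\[
\sum_j \pi_j \leq \E \sum_{u \in S \text{ ordinary}}
\mu\{x \in X_u : f_{S \setminus B(u)}(x) = u\} .
\]
If $S$ is good and $|S \cap B(u)| \leq r$, the term for $u$ is at most
$\rho/(|S|-r)$. These terms total at most $\rho + O(\delta)$. Every term is at
most $\Lambda/n$. By \eqref{equation:degree}, those with $|S \cap B(u)| > r$
contribute at most $\Lambda\delta^7 = \delta$. Since
$\E[\,|S|\,; S \text{ not good}] \leq \delta^7 n + \sqrt{n}$, the remaining
terms contribute $O(\delta)$. Therefore
\begin{equation} \label{equation:upper}
\sum_j \pi_j \leq \rho + O(\delta) .
\end{equation}

\emph{Lower estimate.} Fix $x$ and a set $T \subseteq A_x$ of size $j$, whose
last member has rank $i$ in $\prec_x$. The first $j$ members of $S$ are those of
$T$ with probability $p^j(1-p)^{i-j}$, while $T \subseteq A(S,x)$ with
probability $(1-p)^i$. So $\pi_j$ is at least $p^j$ times the expected number of
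cliques of size $j$ in $A(S,x)$. By Lemma~\ref{lemma:cliques}, for any set $J$
of positive integers,
\begin{equation} \label{equation:lower}
\sum_{j \in J} \pi_j \geq
\E \sum_{\text{classes } H} \ \sum_{j \in J} \binom{|H|}{j} p^j - O(\delta) .
\end{equation}
Let $a = |A(S,x)|$. Then $\Pr(a \geq i) = (1-p)^i$ for $i \leq R$. On a larger
probability space we may write $a = \lfloor \xi/\lambda \rfloor$, where $\xi$ is
the minimum of $L$ and an $\Exp(1)$ variable. Since $pL \leq \delta^3$, both
$pa$ and $a\ln(1+p)$ are within $O(\delta^3)$ of $\xi$.

For (a), take all $j$ in \eqref{equation:lower}. A fast key has at most $K$
classes, so by convexity
\[
\sum_H \bigl((1+p)^{|H|} - 1\bigr) \geq K\bigl((1+p)^{a/K} - 1\bigr)
\geq K\bigl(e^{\xi/K} - 1\bigr) - O(\delta) .
\]
As $K(e^{\xi/K}-1) \leq \delta^{-2}$, omitting the keys which are not fast costs
$O(\delta^5)$. Hence
\begin{equation}
\sum_j \pi_j \geq \int_0^L e^{y/K} e^{-y} \dd y - O(\delta)
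\geq \frac{K}{K-1} - O(\delta),
\end{equation}
where we used $e^{-L(1-1/K)} \leq \delta$. With \eqref{equation:upper} this
proves (a).

For (b), take $J = \{1\}$ and $J = \{2\}$. The first gives
$\pi_1 \geq \E\,\xi - O(\delta) = 1 - O(\delta)$. A fast key has
$\sum_H \binom{|H|}{2} \geq \frac{a^2}{2k} - \frac a2$, so the second gives
\begin{equation} \label{equation:pairs}
\pi_2 \geq \E\Bigl[\frac{\xi^2}{2k}\,; x \text{ fast}\Bigr] - O(\delta) .
\end{equation}
Since $t \leq \delta^2 K$, the key is fast except with probability
$O(\delta^2)$. Since $\E\,\xi^2 \leq 2$, the Cauchy--Schwarz inequality gives
$\E[\xi\,; x \text{ fast}] \geq 1 - O(\delta)$. A second application gives
\[
\E\Bigl[\frac{\xi^2}{k}\,; x \text{ fast}\Bigr]
\geq \frac{\E[\xi\,; x \text{ fast}]^2}{\E[k\,; x \text{ fast}]}
\geq \frac1t - O(\delta) .
\]
So $\pi_1 + \pi_2 \geq 1 + \frac{1}{2t} - O(\delta)$, and
\eqref{equation:upper} proves (b).
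\end{proof}

The statements in the introduction follow by letting $\delta$ tend to $0$
slowly, with $K = \lceil t/\delta^2 \rceil$ in case (b). For fixed $K$ the
theorem allows $\sigma$ to be a small power of $n$. If $\sigma$ is
polylogarithmic, polylogarithmically many failures suffice.

The theorem also allows $K$ to grow. Take $\sigma$ polylogarithmic,
$\delta = (\ln n)^{-3}$ and $U \geq n(\ln n)^{12}$. Then
\eqref{equation:standing} holds for $K \leq c\ln n/\ln\ln n$, with a constant
$c > 0$. In this range, a monotone scheme which is $(1+\varepsilon,\sqrt
n)$-robust with probability $1 - n^{-\Omega(1)}$ needs
$K \geq 1 + \frac{1-o(1)}{\varepsilon}$ probes.

\subsection{Other properties}

The same structure limits how evenly one failure can be absorbed. Define
\[
\kappa(S) = \sum_{u \in S} \ \max_{|F| \leq r} \
\mu\{x : f_S(x) = u,\ f_{S \setminus \{u\}}(x) \in F\} .
\]
If the owner of a random key fails, $\kappa(S)$ is the expected share of its
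keys which goes to its $r$ largest heirs. For highest random weight hashing
this is $r/(|S|-1)$.

\begin{theorem} \label{theorem:failover}
Under the standing assumptions, consider a monotone scheme with lookups as in
Theorem~\ref{theorem:main}(a). Suppose that each typical set has peak-to-average
ratio at most $3$ with probability at least $1-\delta^9$. Then
$\E\,\kappa(S) \geq \frac1K - O(\delta)$, over the seed and the random set $S$.
\end{theorem}

\begin{proof}
For all but a $3\delta^2$ fraction of seeds, Lemma~\ref{lemma:cliques} applies
and $x$ is fast with probability at least $1-2\delta^7$. Fix such a seed.
Inequality \eqref{equation:pairs} used only that lemma. As
$\E\,\xi^2 = 2 - O(\delta)$ and $\xi \leq 1/\delta$, it gives
$\pi_2 \geq \frac1K - O(\delta)$.

On the event defining $\pi_2$, the owner $u$ is ordinary, $x \in X_u$, and $x$
passes to a node of $B(u)$ when $u$ fails. Take $F = S \cap B(u)$. By
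\eqref{equation:degree}, the cases with $|F| > r$ have probability at most
$\Lambda\delta^7 = \delta$.
\end{proof}

Appleton and O'Reilly point out that the number of virtual nodes on a ring has
to be chosen for the largest node set. For balance on all sets, a similar
restriction applies to every monotone scheme with few probes.

\begin{theorem} \label{theorem:shrink}
Under the standing assumptions, fix a seed of a monotone scheme of capacity
$N \leq U/2$. If every lookup on a typical set reads at most $K$ cells, then
some set of $N$ nodes has peak-to-average ratio at least $N/(rn)$.
\end{theorem}

\begin{proof}
Define $Z$ as in the proof of Lemma~\ref{lemma:cliques}; this needs no
assumption on balance. Let $Y$ be the set of keys with $W(x) > 0$ and
$A(S,x) = A_x$. Then $\E\,\mu(Y) \geq \delta^2 q^K/2 \geq 2/r$.

By Chebyshev's inequality, $\ell > n/4$ with probability at most $\sigma/n$.
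Given $Q$ with $\ell \leq n/4$, a union bound over records shows that
$|Z| > U/2$ with probability at most $2^{n/4}e^{-n/2}$. These two probabilities
total at most $1/r$. So some outcome has $\mu(Y) \geq 1/r$ and $|Z| \leq U/2$.

Every $x \in Y$ has $A_x \subseteq Z$. By averaging, some $u \in Z$ has
$\mu(Y \cap X_u) \geq R\mu(Y)/U \geq 1/(rn)$. In a set made of $u$ and $N-1$
nodes outside $Z$, the node $u$ owns all of $Y \cap X_u$.
\end{proof}

\subsection{Giving up monotonicity} \label{section:exact}

A scheme which is not monotone can repair imbalance by moving extra keys. Say
that it has \emph{movement factor} $M$ if
\[
\E\,\mu\{x : f_S(x) \neq f_{S+v}(x)\} \leq \frac{M}{|S|+1}
\]
whenever $v \notin S$ and both $S$ and $S+v = S \cup \{v\}$ are typical. The
expectation is over the seed, so no adversary sees the seed here. With equal
loads the least conceivable factor is $1$.

\begin{theorem} \label{theorem:exact}
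Under the standing assumptions, consider a scheme in which, for every seed, all
loads in a typical set $S$ equal $1/|S|$. Suppose that on each typical set a
lookup reads at most $t \leq \delta^2 K$ cells in expectation over the seed and
key. Then its movement factor satisfies $M \geq 1 + \frac{1}{2t} - O(\delta)$.
\end{theorem}

\begin{proof}
We may assume $M \leq 2$. All expectations include the seed. Let $S$ now be a
uniformly random set of $n$ names. For $u \notin S$, let $Y_u$ be the set of
keys which $u$ owns in $S+u$, so $\mu(Y_u) = \frac{1}{n+1}$.

Let $u$ be uniform outside $S$, and form a typical set $S'$ by adding $i$ more
random names to $S+u$. Given $S+u$ and $S'$, the node $u$ is uniform in $S+u$.
The $i$ joins move keys of expected measure at most $2i/n$, so
\begin{equation} \label{equation:loss}
\E\,\mu\{x \in Y_u : f_{S'}(x) \neq u\} \leq 2i/n^2 .
\end{equation}

\emph{Truncation.} Let $\tau(x) = (n+1)\Pr_u(x \in Y_u)$, so $\E\,\tau = 1$.
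With $u$ and $v$ independent and uniform outside $S$, we have
$\E\,\tau^2 = (n+1)^2\,\E\,\mu(Y_u \cap Y_v)$. The case $u = v$ contributes
$\frac{n+1}{U-n} = O(\delta^4)$. Otherwise each key of $Y_u \cap Y_v$ is lost by
$u$ or by $v$ in $S+u+v$. So \eqref{equation:loss} gives $\E\,\tau^2 = O(1)$.

Call a key \emph{tame} if it is fast and $\tau(x) \leq 1/\delta$. Then
\[
\E[\tau\,; x \text{ not tame}] \leq
\delta\,\E\,\tau^2 + \sqrt{(t/K)\,\E\,\tau^2} = O(\delta) .
\]
For $u \notin S$ let $C_u$ be the set of tame keys in $Y_u$, and for $u \in S$
let $C_u$ be empty. Lemma~\ref{lemma:sampling} applies to these sets.

\emph{Most keys have a serving cell.} We claim that
$\E\,n\mu(O_u) = O(\delta)$ for $u$ uniform outside $S$. Let $D$ be a random set
of $d = \lfloor \delta^2 n \rfloor$ names outside $S$, let $T = S \cup D$, and
take $u$ uniform in $D$. We try to recognise $D$ within $T$ from the record of
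$S$. For $z \in T$ put
\[
g(z) = n\,W\bigl(\{x : f_T(x) = z \neq f_S(x)\}\bigr), \qquad
Z = \{z \in T : g(z) \geq \delta\} .
\]
Then $\E\sum_z g(z) \leq n\,\E\,\mu\{f_T \neq f_S\} \leq 2d$, so
$\E|Z| \leq 2d/\delta$.

Condition on the seed, $T$ and $Q$. Then $D$ is a uniform $d$-subset of $T$, and
$Z$ is one of at most $2^\ell$ fixed sets. Any $i$ given names lie in $D$ with
probability at most $\delta^{2i}$. So for a fixed set $Z'$,
\[
\E\, e^{|Z' \cap D|} \leq \bigl(1 + (e-1)\delta^2\bigr)^{|Z'|}
\leq e^{2\delta^2|Z'|} .
\]
Summing over records, $\exp(|Z \cap D| - 2\delta^2|Z|)$ has conditional mean at
most $2^\ell$. By Jensen's inequality,
$\E|Z \cap D| \leq 2\delta^2\,\E|Z| + \E\,\ell = O(\delta d)$. That is,
$\Pr(u \in Z) = O(\delta)$.

Let $O'$ be the set of keys in $O_u$ which $u$ owns in $T$. By
\eqref{equation:loss}, $\E\,n\mu(O_u \setminus O') \leq 2\delta^2$. Since
$u \notin S$ we have $g(u) \geq nW(O')$. Also $n\mu(O') \leq 1$, so
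\[
n\mu(O') \leq \mathbf{1}[u \in Z] + \delta + n\,|W(O') - \mu(O')| .
\]
By Lemma~\ref{lemma:sampling} the last term has mean at most $\delta^2$. This
proves the claim.

\emph{Partners compete.} Let $\tau'(x) = (n+1)\Pr_u(x \in C_u \setminus O_u)$.
We have shown that $\E\,\tau' \geq 1 - O(\delta)$. Sort the nodes counted by
$\tau'(x)$ into at most $k$ classes, according to a cell of $P(x)$ which serves
them. Two nodes in one class are equal or partners. For independent $u$ and $v$,
the Cauchy--Schwarz inequality gives
\[
(n+1)^2\,\E[\mu(Y_u \cap Y_v)\,; u,v \text{ equal or partners}]
\geq \E\,\frac{\tau'^2}{k} \geq \frac{(\E\,\tau')^2}{t} .
\]
The case $u = v$ contributes $O(\delta^4)$. From now on let $u$ and $v$ be
random distinct names outside $S$. Then
\begin{equation} \label{equation:overlap}
n^2\,\E[\mu(Y_u \cap Y_v)\,; u,v \text{ partners}] \geq \frac1t - O(\delta) .
\end{equation}

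Let $\Gamma_u$ be the measure of the keys which $u$ owns in $S+u+v$ but not in
$S+u$, and define $\Gamma_v$ symmetrically. The load of $u$ falls by less than
$1/n^2$ when $v$ joins, so the keys which it loses have measure at most
$\Gamma_u + 1/n^2$. Hence
$\Gamma_u + \Gamma_v \geq \mu(Y_u \cap Y_v) - 2/n^2$. We use this only when $u$
and $v$ are partners, which has probability $O(b/n) = O(\delta)$. By
\eqref{equation:overlap} and symmetry,
$n^2\,\E\,\Gamma_u \geq \frac{1}{2t} - O(\delta)$.

When $v$ joins $S+u$, each moved key goes to $v$ or is gained by one of the
$n+1$ other nodes. Since $u$ is uniform among those nodes,
\[
\frac{M}{n+2} \geq \frac{1}{n+2} + (n+1)\,\E\,\Gamma_u ,
\]
and the theorem follows.
\end{proof}

\subsection{Attaining the bounds}

We now drop the standing assumptions. Hash functions are fully random. We begin
by checking that the analysis of \cite{Appleton2015} survives targeted failures.

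\begin{theorem} \label{theorem:ring}
Fix $K \geq 2$. In the multi-probe ring, any given set of $n$ nodes is
$\bigl(\frac{K}{K-1} + o(1),\, n^{1/3}\bigr)$-robust with probability $1-o(1)$.
\end{theorem}

\begin{proof}
Let $\bar F(y)$ be the measure of the points of the ring whose next node is more
than $y$ away. As in \cite{Appleton2015}, every load is at most
$I = K\int_0^1 \bar F(y)^{K-1} \dd y$.

We have $\E\,\bar F(y) = (1-y)^n$. Two random arcs of length $y$ overlap with
probability at most $2y$, and disjoint arcs are both empty with probability at
most $(1-y)^{2n}$. So $\bar F(y)$ has variance at most $2y$. Thus
$\E|\bar F(z/n)^{K-1} - e^{-(K-1)z}|$ tends to $0$ for each $z$, and it is at
most $2e^{-z}$. By dominated convergence, $nI \to \frac{K}{K-1}$ in probability.

With probability $1-o(1)$, all gaps between nodes are at most
$g = \frac{2\ln n}{n}$. Removing any $j \leq n^{1/3}$ nodes then raises $\bar F$
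by at most $jg$, and leaves it zero beyond $(j+1)g$. So $I$ rises by at most
$K^2 j(j+1)g^2 = o(1/n)$.
\end{proof}

The ring is not balanced on all sets, because an adversary can empty a long arc.
We avoid this by probing a MinHash sketch \cite{Broder2000} of the node set.

Take $m = (K-1)m'$ cells, where $m' = \lceil 8N\delta^{-2}\ln U \rceil$. Draw
independent values $h_c(u) \sim \Exp(1)$ for each cell $c$ and name $u$. Cell
$c$ stores the node of $S$ with the least value of $h_c$. Call that value
$\eta_c$. A key hashes to $K$ distinct random cells $c_1,\ldots,c_K$, and goes
to the node stored in the one with the least $\eta_c$. This scheme is monotone,
since the key ranks nodes by $\min_i h_{c_i}(u)$.

\begin{theorem} \label{theorem:table}
Let $K \geq 2$, $0 < \delta \leq \frac{1}{10}$ and $3 \leq N \leq U$. With
probability at least $1 - 2/U$, this scheme has peak-to-average ratio at most
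$\frac{K}{K-1} + O(\delta)$ simultaneously on all nonempty sets of at most $N$
nodes.
\end{theorem}

\begin{proof}
Let $\phi_u(y)$ be the fraction of cells with $h_c(u) \leq y$. Regard the values
$h_c(u)$ as the first arrivals of $m$ independent Poisson processes. Then
$m\phi_u(y) \leq \Pi(my)$ for a Poisson process $\Pi$ of rate $1$. The process
$\exp(\delta\Pi(s) - (e^\delta-1)s)$ is a nonnegative martingale of mean $1$, so
it ever exceeds $U^2$ with probability at most $U^{-2}$. Also
$e^\delta - 1 \leq \delta(1+\delta)$. So except with probability $1/U$, all $u$
and $y$ satisfy
\begin{equation} \label{equation:cdf}
\phi_u(y) \leq (1+\delta)y + \frac{2\ln U}{\delta m}
\leq (1+\delta)y + \frac{\delta}{(K-1)N} .
\end{equation}

Fix a set $S$ of $n \leq N$ nodes. The values $\eta_c$ are independent with law
$\Exp(n)$. Let $\Phi$ be the average, over all choices of $K-1$ distinct cells,
of the least of their values $\eta_c$. Following Hoeffding \cite{Hoeffding1963},
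write $\Phi$ as an average over partitions of the cells into $m'$ blocks of size
$K-1$. Each partition contributes the mean of $m'$ independent $\Exp((K-1)n)$
variables. By convexity, the Chernoff bound for such a mean also holds for
$\Phi$:
\[
\Pr\Bigl(\Phi > \frac{1+\delta}{(K-1)n}\Bigr)
\leq e^{-m'(\delta - \ln(1+\delta))} \leq e^{-m'\delta^2/4} \leq U^{-2N} .
\]
There are at most $U^N$ sets. So except with probability $1/U$, all of them have
$\Phi \leq \frac{1+\delta}{(K-1)n}$.

If $u$ owns a key, then $h_{c_i}(u) \leq \min_{j \neq i} \eta_{c_j}$ for some
$i$. Given the other $K-1$ cells, $c_i$ is uniform among the remaining $m-K+1$.
By \eqref{equation:cdf}, the load of $u$ is at most
\[
\frac{Km}{m-K+1}\Bigl((1+\delta)\Phi + \frac{\delta}{(K-1)N}\Bigr)
\leq \frac{K}{K-1} \cdot \frac{1+O(\delta)}{n} . \qedhere
\]
\end{proof}

For the bounds on average probes, we let a key try cells in a uniformly random
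order until it finds an occupied one. Lookups of this kind appear in
\cite{Chen2021,Dong2021}. The placement of nodes in part (b) is the usual
order-independent hash table \cite{Amble1974,Blelloch2007}.

\begin{theorem} \label{theorem:average}
Fix $t > 1$. Let $\delta$ be small enough, $n \geq 1/\delta$ and $U \geq 2n$,
and allow hidden constants to depend on $t$. There are schemes as follows, with
at most one name in each cell.
\begin{enumerate}
  \item[(a)] A monotone scheme with $O(n\delta^{-2}\ln U)$ cells. With
    probability at least $1-2/U$, on every typical set it averages at most
    $t + O(\delta)$ probes and has peak-to-average ratio at most
    $1 + \frac{1}{2(t-1)} + O(\delta)$.
  \item[(b)] A scheme with $\lceil tn \rceil$ cells and exactly equal loads. It
    averages at most $t + O(\delta)$ probes on typical sets, and has movement
    factor at most $1 + \frac{1}{2(t-1)} + O(\delta)$.
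\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take the table of Theorem~\ref{theorem:table} with $K = 2$ and
$N = 2n$. Put $y = \frac1n\ln\frac{t}{t-1}$, and call a cell occupied if
$\eta_c \leq y$. A key goes to the node in its first occupied cell, or in its
first cell if none is occupied. This is monotone. The key ranks each node $u$ by
the first cell with $h_c(u) \leq y$, breaking ties by $h_c$, and ranks nodes
with no such cell last, by their values at its first cell.

By Hoeffding's inequality and a union bound, except with probability $1/U$ every
typical set occupies at least a fraction
$1 - e^{-|S|y} - \delta \geq \frac1t - O(\delta)$ of the cells. This bounds the
average number of probes. By \eqref{equation:cdf}, the load of $u$ is at most
$\phi_u(y)(t + O(\delta)) \leq \frac1n\bigl(t\ln\frac{t}{t-1} + O(\delta)\bigr)$.
Finally,
$t\ln\frac{t}{t-1} = \sum_{i \geq 0} \frac{t^{-i}}{i+1} \leq 1 + \frac{1}{2(t-1)}$.

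For (b), let $m = \lceil tn \rceil$. Give each name a random priority and an
independent random ordering of the cells. Place the nodes in order of priority,
each in its first free cell. A key goes to the node in its first occupied cell.
So loads are equal, and the average number of probes is at most $m/|S|$.

Compare the placements of $S$ and $S+v$ step by step. Once $v$ is placed, the
second always occupies the cells of the first and one extra cell. A later node
is displaced only if in the first placement it picks that extra cell, which has
probability at most $1/(m-|S|+1)$. Each node comes after $v$ with probability
$\frac12$. A key moves only if its new owner is $v$ or a displaced node. So the
movement factor is at most the largest value of $1 + \frac{|S|}{2(m-|S|+1)}$
over typical $S$, as required.
\end{proof}

\subsection{Performance summary}

Table~\ref{table:summary} collects the bounds for compact schemes, with $K$ and
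$t$ fixed, $U/n \to \infty$ and $\ln U = n^{o(1)}$. Terms $o(1)$ are omitted.
The first two rows hold both for $n^\gamma$ targeted failures and for balance on
all sets of about $n$ nodes.

\begin{table}[h]
  \centering
  \caption{Bounds for compact schemes}
  \label{table:summary}
  \renewcommand{\arraystretch}{1.4}
  \begin{tabular}{|l | l | l || c | c|}
    \hline
    Requirement & Probes & Quantity & Lower bound & Achieved \\
    \hline
    Monotone & $K$ & Peak-to-average & $\frac{K}{K-1}$ & $\frac{K}{K-1}$ \\
    Monotone & $t$ on average & Peak-to-average & $1+\frac{1}{2t}$ &
      $1+\frac{1}{2(t-1)}$ \\
    Equal loads & $t$ on average & Movement factor & $1+\frac{1}{2t}$ &
      $1+\frac{1}{2(t-1)}$ \\
    \hline
  \end{tabular}
\end{table}

\section{Implementation}

To fit the multi-probe ring into our model, cut it into $n$ equal arcs. One cell
holds the nodes on an arc and the first node after it. With probability
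$1 - n^{-\Omega(1)}$, cells of $O(\ln n \ln U)$ bits suffice, and each ring
probe reads one cell. If a cell overflows, the lookup scans a list of all nodes.
Theorem~\ref{theorem:main}(a) permits this rare exception.

The table of Theorem~\ref{theorem:table} holds $O(KN\delta^{-2}\ln U)$ names. A
lookup takes $K$ reads and $K$ hash evaluations. A good seed stays good even if
it is published and an adversary chooses the node names. Updates are slower than
on the ring: a join visits every cell, and a removal rescans the nodes for each
cell that it vacates. The table is sized for $N$ even when few nodes are live.
By Theorem~\ref{theorem:shrink}, for fixed $K$ and $U \geq 2N$, no monotone
scheme with this guarantee is also compact on sets of size $N^{\alpha}$, for any
fixed $0 < \alpha < 1$.

\section{Discussion}

Under targeted failures, $\frac{K}{K-1}$ is the best limiting ratio available to
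a compact monotone scheme with $K$ probes. Virtual nodes, wide cells, coded
tables and adaptive addressing cannot improve it. If probes are limited only on
average, the excess load for large $K$ can be halved, and no more. Insisting on
equal loads brings back the same excess as extra movement of keys.

The results have limits. Theorem~\ref{theorem:main} needs failures which depend
on the seed, as the ring with virtual nodes shows. Our bounds are asymptotic,
and we have not tried to reduce the exponent $70K$, so they give no numerical
guarantee at practical sizes. The proof stops at $K$ of order $\ln n/\ln\ln n$,
and we do not know whether about $\frac1\varepsilon$ probes remain necessary
beyond that point. The bounds for average probes differ by $O(t^{-2})$.
Theorem~\ref{theorem:table} uses fully random hash values, and we do not have an
explicit version with fast updates.

\end{document}
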